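# The Order Types of Linear Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of functions which is learnable with an ordinal bound on the number of mind changes has a least such bound, and this ordinal serves as its mind change complexity. Sharma, Stephan and Ventsov studied the more general bounds of Type 3, where the counter ranges over a linear order without infinite recursive descending sequences. The present work determines what takes the place of the least ordinal for these bounds.

When order types are compared by embeddability, every class with a bound of Type 3 has finitely many optimal order types. The main result is that there is no further restriction: every nonempty finite antichain of order types of counters is the set of optimal bounds of some uniformly recursive class. The proof rests on a theorem of independent interest. If the product of suitably presented recursive linear orders is mapped effectively and increasingly into a linear order, then one of the factors embeds into that order. This is false for arbitrary increasing maps.

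The order types of counters are characterized as well. It is also shown that the lexicographic product, which Sharma, Stephan and Ventsov used to learn the union of two classes, can be the only optimal bound for that union.

## 1 Introduction

In Gold's model of identification in the limit [7], a machine reads the values $f(0), f(1), \ldots$ of a recursive function and conjectures programs for it. It learns $f$ if its conjectures settle on a correct program. The number of times it replaces a conjecture is a basic measure of the difficulty of the task.

Freivalds and Smith [6] bounded this number by giving the learner an ordinal which has to be lowered at each mind change, and showed that larger ordinals allow more classes to be learned. The power of an ordinal depends on its presentation [1]. Still, every class which is learnable in this way has a least ordinal for which some presentation suffices. For learners which need not be computable, Luo and Schulte [9] describe the least ordinal topologically.

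Ambainis, Freivalds and Smith [2] observed that linear orders which are not well-orders can also serve as counters, and that they give new criteria. Sharma, Stephan and Ventsov [12] arranged the possibilities into a proper hierarchy of four types. The counter set is finite for Type 1 and well-ordered for Type 2. For Types 3 and 4 it is linearly and partially ordered, respectively, and only *recursive* infinite descending sequences are forbidden.

In [12] the third type is a single level of the hierarchy. But its counters have order types just as those of the second type do. So we ask: "What is the least order type with which the mind changes for a given class can be counted?" As far as we know, this has not been considered beyond the ordinals.

To make the question precise, write $\tau \preceq \rho$ if the order type $\tau$ embeds into $\rho$. The embedding need not be effective.

**Counter sets.** A *counter set* is a nonempty r.e. set $Q$ with a linear order which is decidable on $Q$ and has no infinite recursive descending sequence. Its order type is a *counter type*.

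**Learning with a counter.** A learner may output "?" until it makes its first conjecture. With this conjecture it selects a value in $Q$, and at each mind change it moves to a smaller value. Changes of the value at other times can be postponed, so we assume there are none. $\mathrm{Ex}_Q$ is the collection of classes which a recursive learner can learn in this way.

**Bounds.** A countable order type $\tau$ is a *bound* for a class $S$ if $S \in \mathrm{Ex}_Q$ for some counter set $Q \preceq \tau$. It is *optimal* if every bound $\rho \preceq \tau$ for $S$ satisfies $\tau \preceq \rho$. Bounds which embed into each other are identified.

Counting down from an ordinal $\alpha$ corresponds to the bound $\alpha+1$. The results are as follows.

**Comparing Counter Sets:** The inclusion $\mathrm{Ex}_P \subseteq \mathrm{Ex}_Q$ holds iff there is an embedding of $P$ into $Q$ which can be approximated from above. Hence the ordinal hierarchy theorem extends to all counter types.

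**The Order Types of Counter Sets:** A recursive order type is a counter type iff it has a least element and every element other than a greatest one has an immediate successor. This is a one-sided companion to the theorem of Watnick [13], who determined the types of recursive orders with neither ascending nor descending recursive sequences. Moreover, any finitely many counter types have presentations which are independent of each other in a strong sense.

**Optimal Bounds:** This is the main result. The sets of optimal bounds of classes of Type 3 are exactly the nonempty finite antichains of counter types. Finiteness is immediate from Laver's theorem [8]; the work lies in realizing every antichain. In particular, a class can have any positive finite number of optimal bounds. Also, classes of arbitrarily high recursive ordinal complexity can be learned with a counter of type $\omega+\omega^*$.

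**Unions:** Theorem 2.5 of [12] learns a union with the lexicographic product of two counters. For counters ranging over the natural numbers their sum would do. We show that already for $\omega+\omega^*$ the product cannot be improved.

Notation for linear orders follows Rosenstein [10]. The types of the natural numbers, the negative integers and the rationals are $\omega$, $\omega^*$ and $\eta$. The product $\tau\cdot\rho$ consists of $\rho$ copies of $\tau$. An order is *scattered* if $\eta$ does not embed into it. We write $X[{\le}x]$ for $\{y \in X : y \le x\}$, and similarly for the other inequalities. $K$ is the halting problem.

Two facts are used throughout. First, a nonempty r.e. set with a decidable linear order is a counter set iff each of its nonempty r.e. subsets has a least element. The second is *Laver's theorem*: the countable order types contain no infinite antichain and no infinite strictly descending sequence under $\preceq$. So every nonempty collection of them has finitely many minimal members, up to mutual embeddability, and each member lies above a minimal one.

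## 2 Comparing Counter Sets

All lower bounds in this paper come from classes of functions of finite support, of the kind used in [12, Theorem 2.6]. Let $\Pi$ be a nonempty recursive set whose elements are coded by positive integers. Suppose that it carries a recursive partial order $\le$ and a recursive strict partial order $\sqsubset$ such that $p \sqsubset q \le r$ implies $p \sqsubset r$. Let $S(\Pi,\sqsubset)$ consist of the functions which are almost everywhere $0$ and whose non-zero values, in order of appearance, form a nonempty $\sqsubset$-descending sequence. This class is uniformly recursive.

**Lemma 2.1** *If $L$ is a counter set and $S(\Pi,\sqsubset) \in \mathrm{Ex}_L$, then there is a map $F : \Pi \to L$ such that*

(F1) *$p \le q$ implies $F(p) \le F(q)$;*

(F2) *$p \sqsubset q$ implies $F(p) < F(q)$;*

(F3) *the set $\{(p,x) : F(p) \le x\}$ is r.e.*

**Proof** Let $M$ be the learner. Call a string $\sigma$ *committed at $r$* if $\sigma 0^\infty$ is in the class, its last non-zero value is $r$, and $M(\sigma)$ is a program which outputs $0$ on input $|\sigma|$. This is an r.e. condition. If $\sigma 0^\infty$ is in the class and has last non-zero value $r$, then for almost all $k$ the program $M(\sigma 0^k)$ is correct and $\sigma 0^k$ is committed at $r$.

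The counter values of $M$ on strings committed at some $r \ge p$ form a nonempty set which is r.e. uniformly in $p$. Let $F(p)$ be its least element. Then (F1) and (F3) hold.

Let $p \sqsubset q$. Take $\sigma$ committed at some $r \ge q$ with counter value $F(q)$. The function $\sigma p 0^\infty$ is in the class. For large $k$, the string $\sigma p 0^k$ is committed at $p$, and $M(\sigma p 0^k)$ outputs $p \ne 0$ on input $|\sigma|$. So $M$ changes its mind between $\sigma$ and $\sigma p 0^k$, which gives $F(p) < F(q)$. ∎

The lemma yields a test for comparing two counter sets. Case and Kötzing [4] made comparisons in a similar spirit for countdowns which delay consistency requirements.

**Theorem 2.2** *For counter sets $P$ and $Q$ the following are equivalent:*

(a) $\mathrm{Ex}_P \subseteq \mathrm{Ex}_Q$.

(b) $S(P,<) \in \mathrm{Ex}_Q$.

(c) *There is an embedding $F : P \to Q$ such that $\{(p,q) : F(p) \le q\}$ is r.e.*

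*In particular, the order type of $P$ is the only optimal bound of $S(P,<)$.*

**Proof** By recoding we may assume that $P$ is a recursive set of positive integers.

For (a ⇒ b), learn $S(P,<)$ as follows. Whenever a non-zero value arrives and the non-zero values seen so far are descending, conjecture the data followed by $0^\infty$ and set the counter to the new value.

The implication (b ⇒ c) is Lemma 2.1.

For (c ⇒ a), let $M$ learn a class with a counter in $P$. The new learner $N$ simulates $M$. Suppose that on input $\sigma$ the conjecture $e$ of $M$ differs from the current output of $N$, and that the counter value of $M$ is $p$. Then $N$ searches for $|\sigma|$ steps for some $q \ge F(p)$ which is below its own counter value, if it has one. If the search succeeds, $N$ outputs $e$ with counter value $q$. Otherwise it repeats its output.

Suppose $M$ has reached its final conjecture $e$ and value $p$. If $N$ holds a different conjecture, it copied that conjecture when $M$ had a value $p' > p$. The counter value of $N$ is then at least $F(p') > F(p)$, so the search eventually succeeds. It also succeeds if $N$ has no conjecture yet. Thus $N$ converges to $e$. ∎

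So for counter types $\tau$ and $\rho$, every class with bound $\tau$ has bound $\rho$ iff $\tau \preceq \rho$.

## 3 The Order Types of Counter Sets

This section determines the counter types and constructs the presentations needed for the main theorem.

**Theorem 3.1** *An order type is a counter type iff it has a recursive presentation, it has a least element, and every element other than a greatest one has an immediate successor.*

Write $a \sim b$ if only finitely many elements lie between $a$ and $b$. The classes of $\sim$ are the *blocks*. Write $a \lesssim b$ if $a \le b$ or $a \sim b$. This relation is transitive, and it is applied to tuples coordinatewise.

A subset $E$ of a product $P_1 \times \cdots \times P_n$ is *finitely based* if there is a finite $E_0 \subseteq E$ such that for every $p \in E$ some $e \in E_0$ satisfies $e \lesssim p$. Call $P_1, \ldots, P_n$ *independent* if every subset of their product which is r.e. relative to $K$ is finitely based. This says that Dickson's lemma holds for such subsets up to finite distances.

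**Theorem 3.2** *For any counter types $\tau_1, \ldots, \tau_n$ there are independent recursive counter sets of these types.*

Both theorems follow from two finite injury constructions. Call a linear order on $\mathbb{N}$ a *successor order* if $0$ is its least element, every element $a$ has an immediate successor $a^+$, and both the order and the map $a \mapsto a^+$ are recursive in $K$.

**Lemma 3.3** *For any successor orders $B_1, \ldots, B_n$ there are independent successor orders $A_1, \ldots, A_n$ with $A_i \cong B_i$.*

**Proof** The construction uses the oracle $K$. Let $E_0, E_1, \ldots$ list the subsets of $\mathbb{N}^n$ which are r.e. relative to $K$.

At each stage we have, for each $i$, a finite part of $A_i$ and an embedding $f_i$ of this part into $B_i$. Some pairs $(a,a')$ are *linked*, and for these $f_i(a') = f_i(a)^+$. The order and the links are never withdrawn, but $f_i$ may change. Initially the part is $\{0\}$ and $f_i(0) = 0$.

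For a number $e$ and a coordinate $i$, the following notions refer to the current stage.

- An element $a$ is an *$e$-anchor* if $a$ or $f_i(a)$ belongs to $\{0, \ldots, e\}$.
- An element is *$e$-tied* if a possibly empty chain of links connects it to an $e$-anchor.
- Let $t$ be the greatest $e$-tied element with $t \le a$. The *$e$-home* of $a$ is the numerically least $e$-anchor which is connected to $t$.

An *$e$-collapse* does the following in every coordinate. Let $t$ be $e$-tied, and let $a_1 < \cdots < a_m$ be the elements between $t$ and the next $e$-tied element, or all elements above $t$ if there is no next one. Redefine $f_i(a_j)$ as the $j$-th successor of $f_i(t)$, and link $t, a_1, \ldots, a_m$ consecutively. The new value of $a_j$ is at most its old value in $B_i$, so $f_i$ remains an embedding. The two members of an old link are both tied or both untied, so all links are respected. After the collapse, every element is connected by links to what was its $e$-home.

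Requirement $e$ keeps a list of tuples, which is initially empty. It *requires attention* if some tuple $w$ of present elements has been enumerated into $E_e$ and the tuple of $e$-homes of $w$ is not on the list. Stage $s$ has two steps.

1. If some $e \le s$ requires attention, take the least such $e$ and a corresponding $w$. Put the tuple of $e$-homes of $w$ on the list, call $w$ a *generator* for $e$, and perform an $e$-collapse.
2. In each coordinate add new elements, using the least unused numbers, so that the range of $f_i$ contains $0, \ldots, s$ and contains $f_i(a)^+$ for every old element $a$. Order the new elements according to $f_i$. Link every old $a$ to the preimage of $f_i(a)^+$.

Every $e$ requires attention only finitely often. Indeed, once no smaller number acts any more, an $e$-anchor keeps its value under $f_i$ and remains an $e$-anchor. There are at most $2e+2$ of them in each coordinate. So only finitely many tuples of $e$-homes occur from then on, and each action of $e$ lists a new one.

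It follows that $f_i$ and $f_i^{-1}$ converge pointwise, and the limit is an isomorphism from $A_i$ onto $B_i$. Every element is eventually linked to its successor, so $A_i$ is a successor order.

Finally let $w \in E_e$. At a late stage the tuple $u$ of $e$-homes of $w$ is on the list. It was put there together with a generator $g \in E_e$. Since links are permanent, $g_i \sim u_i \lesssim w_i$ for all $i$. So the finitely many generators show that $E_e$ is finitely based. ∎

The second construction removes the oracle. Absorbing the errors of an approximation into finite intervals is an idea of Downey and Jockusch [5]. Here it is combined with requirements which destroy the recursive descending sequences.

**Lemma 3.4** *For every successor order $A$ there are a counter set $P$ with domain $\mathbb{N}$ and a weakly increasing, finite-to-one, $K$-recursive map $\pi$ from $P$ onto $A$. Moreover, $P \cong A$.*

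**Proof** There is a recursive sequence of linear orders $<_s$ on $\{0, \ldots, s\}$, each with least element $0$, which has two properties:

- On each finite set, $<_s$ agrees with $A$ for almost all $s$.
- For each $a$, the element $a^+$ immediately follows $a$ in $<_s$ for almost all $s$.

To find $<_s$, run recursive approximations to the order and to the successor function for at least $s$ steps. Continue until they describe a linear order on $\{0, \ldots, s\}$ with least element $0$ in which each $a$ is immediately followed by its approximate successor, whenever the latter is in $\{0, \ldots, s\}$.

At stage $s$ we have a finite part $P_s$ of $P$ and a number $k_s \le s$. The elements of $P_s$ carry *labels*. The labelling maps $P_s$ onto $\{0, \ldots, k_s\}$ and is weakly increasing with respect to $<_s$. Initially there is one element, with label $0$. Below, labels are compared as numbers unless an order is named.

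Say that $e$ *requires attention* if $W_{e,s} \cap P_s$ is nonempty and its least element in $P_s$ has a label greater than $e$. Here $W_e$ is the $e$-th r.e. set. Let $m_s$ be the greatest $m \le k_s$ such that $<_s$ and $<_{s+1}$ agree on $\{0, \ldots, m\}$ and no $e < m$ requires attention. Stage $s+1$ has two steps.

1. Every element with a label greater than $m_s$ takes the label of the nearest element below it whose label is at most $m_s$.
2. A new element with label $k_{s+1} = m_s+1$ is inserted at the place prescribed by $<_{s+1}$.

We show by induction that $m_s$ tends to infinity. Suppose that from some stage on $m_s \ge e$ and $<_s$ is correct on $\{0, \ldots, e+1\}$. From the next stage on, $k_s > e$ and labels up to $e$ are permanent. So $m_s = e$ only if $e$ requires attention, and then the least element $w$ of $W_{e,s} \cap P_s$ receives a label in $\{0, \ldots, e\}$.

At the next such stage the least element $w'$ has a label greater than $e$. It therefore lies below all elements which share the label of $w$, and it receives a label which is strictly smaller in $A$. This can happen only finitely often. Hence $m_s > e$ for almost all $s$.

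The label of an element can only decrease, so it has a limit, which defines $\pi$. This map is $K$-recursive, weakly increasing and onto.

Fix $a$. From some stage on, $m_s$ exceeds the numbers $a$ and $a^+$, and no element lies between those labelled $a$ and those labelled $a^+$. After that no further element receives the label $a$. So $\pi$ is finite-to-one.

Let $W_e$ be nonempty. Since $m_s$ tends to infinity, $e$ requires attention only finitely often. So for almost all $s$ the least element of $W_{e,s} \cap P_s$ belongs to the finite set $\pi^{-1}\{0, \ldots, e\}$. Thus $W_e$ has a least element, and $P$ is a counter set.

Every block of $A$ has type $\omega$ or $\omega^*+\omega$. Its preimage under $\pi$ is convex and has the same type. Therefore $P \cong A$. ∎

**Proof of Theorems 3.1 and 3.2** The conditions of Theorem 3.1 are necessary, because in a counter set $Q$ the sets $Q$ and $Q[{>}q]$ are r.e.

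Conversely, let $\tau_1, \ldots, \tau_n$ satisfy these conditions. A recursive presentation of $\tau_i+\omega$ on $\mathbb{N}$ with least element $0$ is a successor order. Apply Lemma 3.3 to these orders and then Lemma 3.4 to each resulting $A_i$. This gives counter sets $P_i'$ of type $\tau_i+\omega$ and maps $\pi_i : P_i' \to A_i$.

If $E \subseteq \prod_i P_i'$ is r.e. relative to $K$, then so is its image in $\prod_i A_i$, and this image is finitely based. Since $p \lesssim q$ iff $\pi_i(p) \lesssim \pi_i(q)$, the set $E$ is finitely based too.

Now let $P_i$ be the part of $P_i'$ below the first element of the added $\omega$. Then $P_1, \ldots, P_n$ are independent recursive counter sets of types $\tau_1, \ldots, \tau_n$. ∎

## 4 Optimal Bounds

The next theorem answers the question of the introduction.

**Theorem 4.1** (a) *If $S$ is learnable with a mind change bound of Type 3, then there are counter types $\tau_1, \ldots, \tau_n$, $n \ge 1$, such that for every countable order type $\tau$,*
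$$\tau \text{ is a bound for } S \iff \tau_i \preceq \tau \text{ for some } i.$$

(b) *For any counter types $\tau_1, \ldots, \tau_n$, $n \ge 1$, there is a uniformly recursive class $S$ for which this equivalence holds.*

*Hence the sets of optimal bounds of classes of Type 3 are exactly the nonempty finite antichains of counter types.*

The class for part (b) lowers $n$ counters simultaneously, so that a learner may copy any one of them. On a product $P_1 \times \cdots \times P_n$, let $\le$ be the coordinatewise order. Throughout this section $p \sqsubset q$ means that $p_i < q_i$ for all $i$.

It has to be shown that a learner gains nothing by mixing the counters. This resembles Hedetniemi's problem on colouring products of graphs, which Sauer and Zhu [11] studied for partial orders. Conditions (F1) and (F2) alone are not enough. Order the following sets of pairs of integers lexicographically:
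$$P = \{(i,m) : i \le 0 \le m\}, \qquad Q = \{(j,k) : k \le 0 \le j\}.$$
Let $F((i,m),(j,k))$ be $(i+j,m)$ if $i+j \ge 0$, and $(i+j,k)$ otherwise. This map satisfies (F1) and (F2), and its range has the lexicographic order type $(\omega^2)^*+\omega^2$. Every element of $P$ has a copy of $\omega$ below it, so an embedding of $P$ into the range would go into the part $\omega^2$. This is impossible, as $P$ is not well-ordered. By symmetry $Q$ does not embed either.

Independence rules out such maps.

**Theorem 4.2** *Let $P_1, \ldots, P_n$ be independent recursive linear orders and let $L$ be a countable linear order. Suppose that $F : P_1 \times \cdots \times P_n \to L$ satisfies* (F1) *and* (F2)*, and that $\{p : F(p) \le x\}$ is r.e. for each $x \in L$. Then $P_i \preceq L$ for some $i$.*

**Proof** Assume that no $P_i$ embeds into $L$. Then $L$ is scattered, since every countable order embeds into $\eta$. Consequently $X+X \not\preceq X$ for every nonempty $X \subseteq L$. Otherwise $X+1+X \preceq X$, and iterating this embedding would produce a copy of $\eta$.

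A *box* is a product of convex subsets of the $P_i$, which are called its *sides*. Call $X \subseteq L$ *bad* if $F$ maps into $X$ some box none of whose sides embeds into $X$. The set $L$ is bad. By Laver's theorem we can fix a $\preceq$-minimal bad set $X$, together with a box $I_1 \times \cdots \times I_n$ which shows that it is bad. By minimality,

> $(*)$ a subset of $X$ into which $X$ does not embed is not bad.

The set $X$ is infinite. If it had $m$ elements, each side would have at least $m+1$ elements, and (F2) would give $m+1$ different values in $X$.

The plan is to cut $X$ into two smaller parts, one of which has to be bad. For a partition $X = X_1+X_2$ into an initial and a final segment, put
$$G_i = \{p \in I_i : I_i[{\le}p] \preceq X_1\}, \qquad H_i = I_i - G_i.$$
Then $I_i = G_i+H_i$.

Call an order $Y$ *right-closed* if a countable order $I$ embeds into $Y$ whenever all $I[{\le}p]$ with $p \in I$ do. Define *left-closed* symmetrically. Reversing all orders preserves (F1), (F2) and badness, and the first three claims use nothing else about $F$.

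**Claim 1.** *There is no partition $X = X_1+X_2$ such that $X_1$ is right-closed, $X \not\preceq X_2$, and $X \not\preceq X[{\le}x]$ for all $x \in X_1$. The same holds with left and right exchanged.*

Suppose there is one. Then $G_i \preceq X_1$, and so $H_i \not\preceq X_2$, for every $i$. By $(*)$ the set $X_2$ is not bad, so some $p \in \prod_i H_i$ has its value $x = F(p)$ in $X_1$. By (F1), the box with sides $I_i[{\le}p_i]$ is mapped into $X[{\le}x]$. None of these sides embeds into $X_1$. So $X[{\le}x]$ is bad, contrary to $(*)$.

**Claim 2.** *$X$ embeds into no proper initial or final segment of itself.*

By symmetry, suppose that it embeds into a proper final segment. Then
$$X_1 = \{x \in X : X \preceq X[{>}x]\}$$
is a nonempty initial segment. Every embedding of $X$ into itself maps $X_1$ into $X_1$. Hence $X \not\preceq X-X_1$, and $X_1 \preceq X_1[{>}x]$ for each $x \in X_1$.

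The last property makes $X_1$ right-closed. Indeed, let $I$ be nonempty without a greatest element, and let all $I[{\le}p]$ embed into $X_1$. Take a cofinal sequence $p_0 < p_1 < \cdots$. Embed $I[{\le}p_0]$, and then embed each interval $(p_k,p_{k+1}]$ above the image of $p_k$.

Finally, $X \not\preceq X[{\le}x]$ for $x \in X_1$, because $X+X \not\preceq X$. This contradicts Claim 1.

The next two claims use a common observation. A *right end* of $X$ is a nonempty initial segment $Y$ without a greatest element; its *neighbourhoods* are the sets $Y[{>}y]$ with $y \in Y$. A *left end* is a nonempty final segment $Y$ without a least element; its neighbourhoods are the sets $Y[{<}y]$ with $y \in Y$. Suppose that certain convex subsets of $X$ are called *large*, in such a way that

- $X$ is large and no finite set is large;
- a convex set $C_1+C_2$ is large iff $C_1$ or $C_2$ is large.

Then $X$ has an end all of whose neighbourhoods are large. To see this, let $Y = \{x \in X : X[{\le}x] \text{ is not large}\}$. If $Y$ is large, it is such a right end. If not, $X-Y$ is such a left end.

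**Claim 3.** *$\omega^* \cdot m \preceq X$ for every finite $m$.*

Suppose not. Let $\gamma$ be the least ordinal such that $\gamma \cdot k \not\preceq X$ for some finite $k$. Since $X$ is infinite, $\gamma > 1$. Choose $m$ such that neither $\omega^* \cdot m$ nor $\gamma \cdot m$ embeds into $X$.

Call an order *short* if it is isomorphic to an ordinal below $\gamma$. An order which is not short contains $\omega^*$ or $\gamma$. So an order which embeds into $X$ cannot contain $2m$ disjoint convex sets which are not short.

Call $C$ large if $\delta \cdot k \preceq C$ for all $\delta < \gamma$ and all finite $k$. The observation applies: if $\delta_1 \cdot k_1 \not\preceq C_1$ and $\delta_2 \cdot k_2 \not\preceq C_2$, then $\max(\delta_1,\delta_2) \cdot (k_1+k_2) \not\preceq C_1+C_2$. We obtain an end $Y$ such that every short order embeds into every neighbourhood of $Y$.

Suppose $Y$ is a right end. Let $I$ have a cofinal sequence $p_0 < p_1 < \cdots$ with $I[{\le}p_k] \preceq Y$ for all $k$. Then almost all intervals $(p_k,p_{k+1}]$ are short, say those with $k \ge k_0$. Embed $I[{\le}p_{k_0}]$ into $Y$ and then the remaining intervals one after the other. This shows that $Y$ is right-closed. In view of Claim 2, the partition $Y+(X-Y)$ contradicts Claim 1.

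If $Y$ is a left end, the same argument with a coinitial sequence and the intervals $[p_{k+1},p_k)$ shows that $Y$ is left-closed. This again contradicts Claim 1.

**Claim 4.** *There is an $x \in X$, not the greatest element, such that $X_1 = X[{\le}x]$ and $X_2 = X[{>}x]$ satisfy $X_1+\omega^* \preceq X_1$ or $\omega^*+X_2 \preceq X_2$.*

Now call $C$ large if $\omega^* \cdot m \preceq C$ for all $m$. By Claim 3 there is an end $Y$ whose neighbourhoods are all large. By Laver's theorem one of them, $T$, is $\preceq$-minimal. Since the neighbourhoods are nested, $T$ embeds into each of them.

If $Y$ is a right end, write $T = Y[{>}x]$. It contains a copy of $\omega^*$ with some top element $y$, and $T \preceq Y[{>}y]$. So $\omega^*+T \preceq T$. As $X_2$ begins with $T$, we get $\omega^*+X_2 \preceq X_2$.

If $Y$ is a left end, take any $x \in T$. The set $Y[{<}x]$ contains an element $y$ followed by a copy of $\omega^*$, and $Y[{\le}x] \preceq T \preceq Y[{<}y]$. So $Y[{\le}x]+\omega^* \preceq Y[{\le}x]$. As $X_1$ ends with $Y[{\le}x]$, we get $X_1+\omega^* \preceq X_1$.

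**The contradiction.** Fix $x$, $X_1$ and $X_2$ as in Claim 4, with the corresponding sets $G_i$ and $H_i$. By Claim 2 and $(*)$, neither $X_1$ nor $X_2$ is bad. Divide the coordinates $i$ into three kinds.

1. Some $b_i \in H_i$ satisfies $I_i[{\ge}b_i] \not\preceq X_2$. Fix such a $b_i$.
2. The coordinate is not of kind 1, and $G_i \not\preceq X_1$. Then $G_i$ is nonempty and has no greatest element. Since $I_i \not\preceq X$, we have $I_i[{\ge}a] \not\preceq X_2$ for every $a \in G_i$.
3. The remaining case. Here $G_i \preceq X_1$, hence $H_i \not\preceq X_2$, while $I_i[{\ge}p] \preceq X_2$ for every $p \in H_i$.

In a coordinate of kind 3, every $p \in H_i$ has an element of $H_i$ infinitely far below it. Otherwise $H_i[{\le}p] \preceq \omega^*$, and Claim 4 gives
$$I_i[{\le}p] \preceq X_1+\omega^* \preceq X_1 \qquad\text{or}\qquad H_i \preceq \omega^*+X_2 \preceq X_2.$$
Both are false.

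Now independence is used. The set
$$E = \Bigl\{p \in \prod_i P_i : F(p) > x, \text{ and } p_i = b_i \text{ for all } i \text{ of kind 1}\Bigr\}$$
is recursive in $K$. Let the finite set $E_0 \subseteq E$ show that it is finitely based. For each $i$ of kind 3, choose $b_i \in H_i$ with the following property: if $e \in E_0$ and $e_i \lesssim b_i$, then $e_i$ lies below all of $H_i$. This is possible because $E_0$ is finite and, whenever $e_i \ge h \in H_i$, we can take $b_i$ infinitely far below $h$.

Consider the box with side $G_i$ for kind 2 and side $I_i[{\le}b_i]$ for kinds 1 and 3. None of its sides embeds into $X_1$. As $X_1$ is not bad, the box contains a point $r$ with $F(r) > x$. By (F1) we may assume $r_i = b_i$ for kinds 1 and 3. So $r \in E$, and there is an $e \in E_0$ with $e \lesssim r$. Its coordinates satisfy the following.

- For kind 1, $e_i = b_i$.
- For kind 2, $e_i \le a_i$ for some $a_i \in G_i$, since $G_i$ has infinitely many elements above $r_i$.
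- For kind 3, $e_i$ lies below all of $H_i$.

Finally consider the box with sides $I_i[{\ge}b_i]$, $I_i[{\ge}a_i]$ and $H_i$ for the kinds 1, 2 and 3, respectively. None of its sides embeds into $X_2$. Each of its points $p$ satisfies $p \ge e$, so $F(p) \ge F(e) > x$ and $F(p) \in X_2$. Thus $X_2$ is bad, a contradiction. ∎

**Proof of Theorem 4.1** For (a), apply Laver's theorem to the order types of the counter sets $Q$ with $S \in \mathrm{Ex}_Q$.

For (b), take independent counter sets $P_i$ of types $\tau_i$ from Theorem 3.2, and let
$$S = S(P_1 \times \cdots \times P_n, \sqsubset).$$
The first learner in the proof of Theorem 2.2 learns $S$, and it can use the $i$-th coordinate of the latest non-zero value as its counter value. So every $\tau_i$ is a bound for $S$.

Conversely, let $S \in \mathrm{Ex}_L$ for a counter set $L \preceq \tau$. Lemma 2.1 provides a map to which Theorem 4.2 applies. Hence $\tau_i \preceq L \preceq \tau$ for some $i$. ∎

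Table 1 lists some instances. All types in it are counter types by Theorem 3.1.

| Optimal bounds | Property of the class |
|---|---|
| $\omega+\omega^*$ | It has a scattered counter but no bound of Type 2. |
| $\omega \cdot (1+\eta)$ | It has a bound of Type 3 but no scattered counter. |
| $\alpha$ and $\omega+\omega^*$, for a recursive ordinal $\alpha \ge \omega \cdot 2$ | Its least ordinal bound is $\alpha$, yet $\omega+\omega^*$ suffices. |
| $\omega \cdot k+\omega^*+\omega \cdot (n-k)$ for $k = 1, \ldots, n$ | It has exactly $n$ optimal bounds. |

Table 1: Some sets of optimal bounds

The types in the last row form an antichain. An embedding of the $k$-th into the $l$-th must send almost all of the part $\omega^*$ coinitially into the part $\omega^*$, which forces $k \le l$ and $n-k \le n-l$. The first two rows show that scattered counters form a level strictly between Types 2 and 3.

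## 5 Unions

Put $\theta = \omega+\omega^*$. The construction in [12, Theorem 2.5] first doubles each counter value and then takes the lexicographic product. Doubling does not change $\theta$, so the union of two classes with bound $\theta$ has bound $\theta \cdot \theta$. This is best possible.

**Theorem 5.1** *There are classes $S_1$ and $S_2$ with bound $\theta$ such that $\theta \cdot \theta$ is the only optimal bound of $S_1 \cup S_2$.*

**Proof** By a theorem of Tennenbaum (see [10, 13]), there is a recursive order $P$ of type $\theta$ with no infinite recursive ascending or descending sequence. Let $Q$ be the same set with the reverse order. Both are counter sets of type $\theta$. Write $P = P^- + P^+$ and $Q = Q^- + Q^+$ for the parts of types $\omega$ and $\omega^*$. As sets, $P^- = Q^+$ and $Q^- = P^+$. Neither set is r.e., since each lacks a least element in one of the two counter sets.

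Order $P \times Q$ coordinatewise, and now let $u \sqsubset v$ mean $u \le v$ and $u \ne v$. Let $S = S(P \times Q, \sqsubset)$. For $i = 1,2$, let $S_i$ contain those functions of $S$ whose sequence of non-zero values has length one or lowers the $i$-th coordinate in its last step. Then $S = S_1 \cup S_2$.

A learner for $S_i$ needs to change its mind only when the $i$-th coordinate drops, so $S_i$ has bound $\theta$. The lexicographic order on $P \times Q$ is a counter set which extends $\sqsubset$, so $S$ has bound $\theta \cdot \theta$.

Let $S \in \mathrm{Ex}_L$, and take $F$ from Lemma 2.1. We have to show that $\theta \cdot \theta \preceq L$. Call a nonempty final segment of $L$ without a least element a *gap*. No gap is r.e. By (F2), the sets
$$\Gamma_q = \{x : (\exists p \in P^+)\,[F(p,q) \le x]\}, \qquad \Delta_p = \{x : (\exists q \in Q^+)\,[F(p,q) \le x]\}$$
are gaps. They shrink weakly as their indices grow.

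First, $\Gamma_q \ne \Delta_p$ for all $p$ and $q$. If they were equal, they would both equal the r.e. set
$$\{x : (\exists u,v)\,[v <_P u \wedge F(u,q) \le x \wedge F(p,v) \le x]\}.$$
Indeed, $u \in P^+$ and $v \in Q^+$ together imply $v <_P u$, and $v <_P u$ implies that $u \in P^+$ or $v \in Q^+$. This is the argument by which a semirecursive set and its complement yield a minimal pair of enumeration degrees [3].

Next, the two chains $\{\Gamma_q : q \in Q^+\}$ and $\{\Delta_p : p \in P^+\}$ have the same union $\Omega$. If both were finite, $\Omega$ would be a member of both. So one is infinite, and there are gaps
$$\Omega_0 \subsetneq \Omega_1 \subsetneq \cdots \subseteq \Omega.$$

Now consider the chains $\{\Gamma_q : q \in Q^-\}$ and $\{\Delta_p : p \in P^-\}$, all of whose members contain $\Omega$. Suppose both are finite, with smallest members $\Gamma_{q_0}$ and $\Delta_{p_0}$. These differ, so by symmetry assume that there is an $x \in \Gamma_{q_0} - \Delta_{p_0}$. For $q \in Q^-$ we have $x \in \Gamma_q$, and therefore $F(p_0,q) \le x$ by (F1). For $q \in Q^+$ we have $F(p_0,q) > x$. This makes $Q^-$ r.e., a contradiction. So there are also gaps
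$$\Theta_0 \supsetneq \Theta_1 \supsetneq \cdots \supseteq \Omega.$$

The differences $\Theta_k - \Theta_{k+1}$ and $\Omega_{k+1} - \Omega_k$ are disjoint nonempty convex sets, arranged in $L$ in order type $\theta$. None has a least element. None has a greatest element either, since its successor in $L$ would be the least element of a gap. So each of them contains $\omega^*+\omega$, and any two consecutive ones together contain $\theta$. Grouping them in pairs gives $\theta \cdot \theta \preceq L$. ∎

## 6 Conclusion and Future Work

For bounds of Type 3, the role of the least ordinal is played by a finite antichain of counter types, and every such nonempty antichain occurs. This measure remains well-founded although the counters are not. By Laver's theorem there is no infinite sequence of classes in which each has strictly more bounds than the one before.

Some questions remain open. Bounds were compared here by embeddability, and the finer classification by the isomorphism type of the counter set has not been determined. We do not know whether learnability with a scattered counter can be described by the inputs on which a learner converges, as Types 2 and 4 are described in [12]. It would also be interesting to know for which other pairs of counter types the product bound for unions is optimal.
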